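\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\bar{x}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\title[Exit-time control on the half-line]{An elementary existence proof for the exit-time control equation on the half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Zawisza's theorem that the semilinear parabolic equation of finite-horizon exit-time control on the half-line has a bounded classical solution with bounded gradient. The diffusion coefficient is bounded, Lipschitz and bounded away from zero, and the boundary data are bounded and Lipschitz. The Hamiltonian is locally Lipschitz, and is uniformly Lipschitz and of linear growth in the solution and its gradient. The proof applies the contraction principle once, to an integral equation with explicit Gaussian kernels. It uses no existence or regularity theorem for parabolic equations and no stochastic calculus. The original additional hypothesis on the expected hitting time is not needed, and is obtained as a consequence.
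\end{abstract}

\maketitle

\section{Introduction}

In an exit-time control problem, a diffusion is steered and a reward is collected until the process leaves a given domain or the horizon is reached. When the domain is a half-line, the exit models events such as ruin or default. If the control does not enter the diffusion coefficient, the Hamilton--Jacobi--Bellman (HJB) equation is semilinear. A classical solution of this equation is the input required by the usual verification theorems (Fleming and Soner \cite[Chapter IV]{FS}).

Zawisza \cite{Z} obtained such a solution, bounded together with its gradient, under four conditions recalled in Section 2. Conditions A1)--A3) are Lipschitz, growth and non-degeneracy requirements on the data. Condition A4) asks that the expected hitting time of zero, truncated at the horizon, be Lipschitz in the starting point. The proof in \cite{Z}, which is the only one known to us, iterates the solution operator of a linear Dirichlet problem. That operator is constructed from Rubio's existence theorem \cite{Rubio}, mollification and Schauder estimates. It is estimated by means of the Feynman--Kac formula, bounds for the fundamental solution, a comparison theorem for diffusions, and A4). The regularity of the limit then comes from parabolic Sobolev estimates and an embedding theorem.

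We prove the same conclusion under A1)--A3), using calculus and Banach's fixed point theorem. The idea is to bypass the linear problem. We look for the solution in the form
\[
u=\Phi+Z*f,
\]
where $\Phi$ is an explicit function carrying the boundary data, $Z$ is the Gaussian kernel with the diffusion coefficient frozen at the source point, and $f$ is an unknown density. Three observations make this work.
\begin{enumerate}
\item If the coefficient is extended evenly and $f$ oddly, then $Z*f$ vanishes on the boundary. No hitting time has to be estimated.
\item Since the coefficient is Lipschitz, the error caused by freezing it obeys the same bounds as $D_xZ$. One contraction therefore handles both this error and the nonlinearity.
\item The contraction acts on a complete space of continuous functions, and every function in its range is locally H\"older continuous in $x$. The fixed point thus has the regularity that makes $u$ classical, and no compactness argument is needed.
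\end{enumerate}

The ingredients are classical, and our contribution is their arrangement. The frozen kernel is Levi's parametrix \cite{Levi}. Propositions \ref{kernels} and \ref{jump} are versions of the standard potential estimates in Friedman \cite[Chapter 1]{Friedman}, and we prove them in full. Reflection and the formula for $\Phi$ belong to the theory of the heat equation in a quarter-plane (see Cannon \cite{Cannon}). Successive approximation with heat potentials for nonlinear equations goes back at least to Gevrey \cite{Gevrey}. The exponential weight is due to Bielecki \cite{Bielecki}, and we take its use in this problem from \cite{Z}, which follows Becherer and Schweizer \cite{BS}.

Among related works, Frikha, Kohatsu-Higa and Li \cite{FKL} develop parametrix expansions for one-dimensional diffusions and their hitting times. Calvia et al.\ \cite{Calvia} construct mild solutions of semilinear HJB equations on half-spaces of Hilbert spaces. Bai and Miao \cite{BM} find classical solutions for a different exit-time problem, with affine dynamics and controlled, degenerate volatility.

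Section 2 states the problem and the assumptions. Section 3 contains the theorem and its complete proof, followed by remarks on uniqueness and approximation. In Section 4 we deduce that A1) implies A4).

\section{Problem description}

Fix $T>0$ and a compact set $A\subset\rr^m$. A controller chooses a progressively measurable $A$-valued process $\alpha$, and the state follows
\[
dX^\alpha_s=b(X^\alpha_s,s,\alpha_s)\,ds+\sigma(X^\alpha_s,s)\,dW_s
\]
until it reaches zero or until time $T$. With running reward $l$, discount rate $h$ and final reward $\beta$, the Hamiltonian of the problem is
\begin{equation}\label{Hmax}
H_{\max}(p,u,x,t):=\max_{\alpha\in A}\bigl(b(x,t,\alpha)p+h(x,t,\alpha)u+l(x,t,\alpha)\bigr).
\end{equation}
As in \cite{Z}, we allow a general function $H:\rr^3\times[0,T]\to\rr$ and study
\begin{equation}\label{problem}
\begin{cases}
D_tu+\frac{\sigma^2(x,t)}{2}D_x^2u+H(D_xu,u,x,t)=0 &\text{in } (0,+\infty)\times[0,T),\\
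u=\beta &\text{on } \bigl([0,+\infty)\times\{T\}\bigr)\cup\bigl(\{0\}\times[0,T]\bigr).
\end{cases}
\end{equation}
A classical solution is a function in $\cC^{2,1}((0,+\infty)\times[0,T))\cap\cC([0,+\infty)\times[0,T])$ satisfying \eqref{problem} pointwise. Here $\cC^{2,1}$ means that $u$, $D_xu$, $D_x^2u$ and $D_tu$ are continuous, with one-sided time derivatives at an endpoint. The hypotheses of \cite{Z} are the following.

\begin{itemize}
\item[\bf A1)] The coefficient $\sigma:\rr\times[0,T]\to\rr$ is Lipschitz in $(x,t)$, and $\lambda\le\sigma^2\le\Lambda$ for some constants $\lambda,\Lambda>0$.

\item[\bf A2)] On the boundary set in \eqref{problem}, $\beta$ is bounded and is Lipschitz in $(x,t)$ with a constant $L_\beta$.

\item[\bf A3)] The restriction of $H$ to each compact subset of $\rr^3\times[0,T]$ is Lipschitz. For some $K>0$ and all values of the arguments,
\begin{align*}
|H(p,u,x,t)|&\le K(1+|u|+|p|),\\
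|H(p,u,x,t)-H(\bar p,\bar u,x,t)|&\le K(|u-\bar u|+|p-\bar p|).
\end{align*}

\item[\bf A4)] Let $dX_s=\sigma(X_s,s)\,dW_s$, $X_t=x$, and $\tau(x,t):=\inf\{s\ge t: X_s\le0\}$. For some $L>0$,
\[
|\ee(\tau(x,t)\wedge T)-\ee(\tau(\bx,t)\wedge T)|\le L|x-\bx|,\qquad x,\bx\ge0,\ t\in[0,T].
\]
\end{itemize}

\section{Main result}

The following statement is the main theorem of \cite{Z} with condition A4) removed.

\begin{thm}\label{main}
Under conditions A1)--A3), problem \eqref{problem} has a classical solution
\[
u\in\cC^{2,1}((0,+\infty)\times[0,T))\cap\cC([0,+\infty)\times[0,T])
\]
such that $u$ and $D_xu$ are bounded.
\end{thm}

The proof comes after three propositions on Gaussian integrals. In these propositions, the proof and the remarks, we assume A1)--A3) and reverse time: $t$ is replaced by $T-t$, and the letters $u,\sigma,\beta,H$ are kept. Put
\[
Q:=(0,+\infty)\times(0,T],\qquad \partial_pQ:=\overline Q\setminus Q,\qquad
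a(x,t):=\sigma^2(|x|,t),\qquad \cL:=D_t-\tfrac12a(x,t)D_x^2 .
\]
The function $a$ is Lipschitz on $\rr\times[0,T]$, is even in $x$, and takes values in $[\lambda,\Lambda]$. The problem becomes
\begin{equation}\label{forward}
\cL u=H(D_xu,u,x,t)\quad\text{in }Q,\qquad u=\beta\quad\text{on }\partial_pQ.
\end{equation}

Let $\cB$ be the space of continuous functions $f:Q\to\rr$ for which $\sqrt t\,f$ is bounded. It is complete in each of the equivalent norms
\[
\|f\|_\kappa:=\sup_{(x,t)\in Q}\sqrt t\,e^{-\kappa t}|f(x,t)|,\qquad\kappa\ge0.
\]
We call $f$ \emph{locally H\"older in $x$} if for each compact rectangle $S\subset Q$ there are $C$ and $\gamma\in(0,1]$ such that $|f(x,t)-f(\bx,t)|\le C|x-\bx|^\gamma$ whenever $(x,t),(\bx,t)\in S$. The positive constants $C,c$ may change from line to line and never depend on $\kappa$.

Finally, let $G(r,z):=(2\pi r)^{-1/2}e^{-z^2/(2r)}$. Then $G_r=\frac12G_{zz}$, and there are polynomials $P_j$ such that
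\begin{equation}\label{gauss}
D_z^jG(r,z)=r^{-(j+1)/2}P_j(z/\sqrt r)\,e^{-z^2/(2r)}.
\end{equation}

We first extend the boundary data, using the ordinary heat equation.

\begin{prop}\label{lift}
There is a function $\Phi\in\cC^\infty(Q)\cap\cC(\overline Q)$, equal to $\beta$ on $\partial_pQ$, such that $\Phi$ and $D_x\Phi$ are bounded, and $\cL\Phi$ belongs to $\cB$ and is locally H\"older in $x$.
\end{prop}

\begin{proof}
Extend $\varphi(x):=\beta(x,0)-\beta(0,0)$ to an odd function on $\rr$. Extend $\psi(t):=\beta(0,t)$ by $\psi(0)$ for $t<0$ and by $\psi(T)$ for $t>T$. Both functions are bounded and $L_\beta$-Lipschitz. With $N$ a standard normal variable, set
\begin{equation}\label{Phi}
\Phi_1(x,t):=\ee\,\varphi(x+\sqrt t\,N),\qquad
\Phi_2(x,t):=\ee\,\psi(t-x^2/N^2),\qquad \Phi:=\Phi_1+\Phi_2 .
\end{equation}
These functions are bounded and continuous on $\overline Q$. Moreover, $\Phi(x,0)=\varphi(x)+\psi(0)=\beta(x,0)$ and $\Phi(0,t)=\psi(t)=\beta(0,t)$. In $Q$, a change of variables gives
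\[
\Phi_1(x,t)=\int_\rr G(t,x-y)\varphi(y)\,dy,\qquad
\Phi_2(x,t)=-\int_{-\infty}^tG_z(t-s,x)\psi(s)\,ds .
\]
Locally uniformly in $x>0$, the kernel $G_z(r,x)$ and all its derivatives tend to zero as $r\downarrow0$ and are $O(r^{-3/2})$ as $r\to+\infty$. We may therefore differentiate under both integrals. Hence each $\Phi_i$ is smooth in $Q$ and satisfies $D_t\Phi_i=\frac12D_x^2\Phi_i$.

Taking difference quotients in \eqref{Phi}, we get
\[
|D_x\Phi_1|\le L_\beta,\qquad |D_t\Phi_1|\le L_\beta/\sqrt t,\qquad |D_t\Phi_2|\le L_\beta .
\]
In particular $|D_x^2\Phi_2|\le2L_\beta$, so Taylor's formula on $[x,x+1]$ gives $|D_x\Phi_2|\le2\sup|\psi|+L_\beta$. The assertions about $\cL\Phi$ follow from the identity $\cL\Phi=(1-a)D_t\Phi$.
\end{proof}

For $x,y\in\rr$ and $0<s<t\le T$, define the frozen kernel and its error by
\[
Z(x,t,y,s):=G\bigl(a(y,s)(t-s),\,x-y\bigr),\qquad
R:=\cL Z=\tfrac12\bigl(a(y,s)-a(x,t)\bigr)D_x^2Z .
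\]
We extend every $f\in\cB$ to an \emph{odd} function of the space variable, with $f(0,s):=0$. The extension may be discontinuous at zero. For a kernel $k$ we write
\[
(k*f)(x,t):=\int_0^t\!\int_\rr k(x,t,y,s)f(y,s)\,dy\,ds .
\]

\begin{prop}\label{kernels}
There is a constant $M$ such that the following holds for every $f\in\cB$ and each of the kernels $k=Z,\ D_xZ,\ R$.
\begin{enumerate}
\item[(i)] The function $k*f$ is continuous on $Q$ and locally H\"older in $x$, and $|k*f|\le M\|f\|_0$.
\item[(ii)] $\|k*f\|_\kappa\le M\kappa^{-1/4}\|f\|_\kappa$ for all $\kappa>0$.
\item[(iii)] $D_x(Z*f)=(D_xZ)*f$, and $Z*f$ extends continuously to $\overline Q$ with value zero on $\partial_pQ$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $r:=t-s\le T$. By \eqref{gauss} and A1),
\[
|D_x^jZ|\le Cr^{-(j+1)/2}e^{-c(x-y)^2/r}\quad(0\le j\le3),\qquad
|a(y,s)-a(x,t)|\le C(|x-y|+r).
\]
Thus $\int_\rr|D_x^jZ|\,dy\le Cr^{-j/2}$, and inserting the factor $a(y,s)-a(x,t)$ improves this bound by $\sqrt r$. Since $D_xa$ is bounded, all three kernels satisfy
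\begin{equation}\label{L1}
\int_\rr|k|\,dy\le Cr^{-1/2},\qquad \int_\rr|D_xk|\,dy\le Cr^{-1}.
\end{equation}
For $R$, which is Lipschitz in $x$, the second bound holds wherever $D_xa(x,t)$ exists, hence for almost every $x$. Integrating it in $x$ and comparing with the first bound, we obtain
\begin{equation}\label{L1holder}
\int_\rr|k(x,t,y,s)-k(\bx,t,y,s)|\,dy\le C\min\{r^{-1/2},|x-\bx|r^{-1}\}\le C|x-\bx|^{1/2}r^{-3/4}.
\end{equation}
All the time integrals that we need have the form
\begin{equation}\label{beta}
\int_0^t(t-s)^{-\theta}s^{-1/2}\,ds=C_\theta\,t^{1/2-\theta},\qquad\theta<1 .
\end{equation}

(i) Since $|f(y,s)|\le\|f\|_0s^{-1/2}$, formulas \eqref{L1}--\eqref{beta} give
\[
|k*f|\le C\|f\|_0,\qquad |(k*f)(x,t)-(k*f)(\bx,t)|\le C\|f\|_0\,t^{-1/4}|x-\bx|^{1/2}.
\]
The inner integral $\int_\rr kf\,dy$ is continuous in $(x,t,s)$ for $0<s<t$. The substitution $s=\rho t$ turns $k*f$ into an integral over $\rho\in(0,1)$ whose integrand is bounded by $C\|f\|_0(\rho(1-\rho))^{-1/2}$. By dominated convergence, $k*f$ is continuous on $\rr\times(0,T]$.

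(ii) Using \eqref{L1}, the inequality $e^{-\kappa r}\le(\kappa r)^{-1/4}$ and \eqref{beta}, we get
\[
\sqrt t\,e^{-\kappa t}|k*f|\le C\|f\|_\kappa\sqrt t\int_0^t\frac{e^{-\kappa(t-s)}}{\sqrt{(t-s)s}}\,ds\le C\,T^{1/4}\kappa^{-1/4}\|f\|_\kappa .
\]

(iii) The first bound in \eqref{L1}, with $k=D_xZ$, justifies differentiation under the integral. We have $(Z*f)(0,t)=0$, because $Z(0,t,y,s)$ is even in $y$ and $f(y,s)$ is odd. Finally, $\int_\rr Z\,dy\le C$ gives $|Z*f|\le C\|f\|_0\sqrt t$, so $Z*f\to0$ uniformly in $x$ as $t\downarrow0$.
\end{proof}

The last preparatory step is to apply $\cL$ to $Z*f$.

\begin{prop}\label{jump}
If $f\in\cB$ is locally H\"older in $x$, then $Z*f\in\cC^{2,1}(Q)$ and
\[
\cL(Z*f)=f+R*f\quad\text{in }Q.
\]
\end{prop}

\begin{proof}
Let $(x,t)$ range over a rectangle $S=[x_1,x_2]\times[t_1,T]\subset Q$. Constants may now depend on $S$ and $f$. For some $\gamma\in(0,1]$,
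\begin{equation}\label{osc}
|f(y,s)-f(x,s)|+|a(y,s)-a(x,s)|\le C|x-y|^\gamma,\qquad y\in\rr,\ s\in[t_1/2,T].
\end{equation}
This follows from the hypotheses if $|x-y|\le x_1/2$, and from boundedness otherwise.

Put $J(x,t,s):=\int_\rr Z(x,t,y,s)f(y,s)\,dy$. Let $t_1/2\le s<t$ and $r:=t-s$. After the substitution $y=x-z\sqrt r$, each of $J$, $rD_x^2J$ and $rD_tJ$ takes the form
\begin{equation}\label{scaled}
\int_\rr q\bigl(a(y,s),z\bigr)f(y,s)\,dz,
\end{equation}
where $q(\nu,z)$ equals $G(\nu,z)$, $G_{zz}(\nu,z)$ and $\frac\nu2G_{zz}(\nu,z)$, respectively. In each case $|q|+|D_\nu q|\le Ce^{-cz^2}$ for $\nu\in[\lambda,\Lambda]$. By \eqref{osc}, replacing $y$ by $x$ in \eqref{scaled} changes the integral by at most
\[
C\int_\rr|z\sqrt r|^\gamma e^{-cz^2}\,dz\le Cr^{\gamma/2}.
\]
After this replacement the three integrals equal $f(x,s)$, $0$ and $0$, since $\int G\,dz=1$ and $\int G_{zz}\,dz=0$. Therefore
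\begin{equation}\label{J}
|J-f(x,s)|\le Cr^{\gamma/2},\qquad |D_x^2J|+|D_tJ|\le Cr^{\gamma/2-1}.
\end{equation}

For $0<\varepsilon<t_1/2$, let $w_\varepsilon(x,t):=\int_0^{t-\varepsilon}J\,ds$. The functions $J$, $D_xJ$, $D_x^2J$ and $D_tJ$ are continuous for $0<s<t$, and are $O(s^{-1/2})$ when $t-s$ is bounded away from zero. Hence $w_\varepsilon\in\cC^{2,1}(S)$, with
\[
D_x^jw_\varepsilon=\int_0^{t-\varepsilon}D_x^jJ\,ds\quad(j=0,1,2),\qquad
D_tw_\varepsilon=J(x,t,t-\varepsilon)+\int_0^{t-\varepsilon}D_tJ\,ds .
\]
As $\varepsilon\downarrow0$, these integrals converge uniformly on $S$ by \eqref{L1} and \eqref{J}. Also $J(x,t,t-\varepsilon)\to f(x,t)$ uniformly on $S$, by \eqref{J} and the continuity of $f$. It follows that $Z*f=\lim w_\varepsilon$ belongs to $\cC^{2,1}(S)$ and
\[
\cL(Z*f)=f+\int_0^t\cL J\,ds=f+R*f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $f\in\cB$ define
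\[
u_f:=\Phi+Z*f,\qquad \cF f:=H(D_xu_f,u_f,x,t)-\cL\Phi-R*f .
\]
By Propositions \ref{lift} and \ref{kernels}, $u_f$ is continuous on $\overline Q$ and equals $\beta$ on $\partial_pQ$. By the same propositions, $u_f$, $D_xu_f$ and $R*f$ are bounded, continuous and locally H\"older in $x$. Condition A3) and the properties of $\cL\Phi$ now show that $\cF f$ belongs to $\cB$ and is locally H\"older in $x$, for every $f\in\cB$.

For $f,g\in\cB$, condition A3) and Proposition \ref{kernels} give
\begin{align*}
\|\cF f-\cF g\|_\kappa
&\le K\|(D_xZ)*(f-g)\|_\kappa+K\|Z*(f-g)\|_\kappa+\|R*(f-g)\|_\kappa\\
&\le(2K+1)M\kappa^{-1/4}\|f-g\|_\kappa .
\end{align*}
Choose $\kappa$ with $(2K+1)M\kappa^{-1/4}\le\frac12$. By Banach's theorem, $\cF$ has a fixed point $f\in\cB$. Since $f=\cF f$, it is locally H\"older in $x$. Proposition \ref{jump} then shows that $u:=u_f$ belongs to $\cC^{2,1}(Q)$ and
\[
\cL u=\cL\Phi+f+R*f=H(D_xu,u,x,t).
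\]
Thus $u$ solves \eqref{forward}, and $u$ and $D_xu$ are bounded. Reversing time completes the proof.
\end{proof}

The uniqueness and approximation statements that accompany the theorem in \cite{Z} can also be recovered briefly.

\begin{rem}\label{unique}
There is only one bounded classical solution, by the usual maximum principle argument. The difference $w$ of two such solutions vanishes on $\partial_pQ$ and satisfies $|\cL w|\le K(|w|+|D_xw|)$. Suppose that $w$ is positive somewhere, and take $\mu>2K$. Then $e^{-\mu t}w/(1+x)$ attains a positive maximum at a point of $Q$. At that point $D_xw=w/(1+x)$, $D_x^2w\le0$ and $D_tw\ge\mu w$. This gives $\mu w\le\cL w\le2Kw$, a contradiction. The same argument applies to $-w$.
\end{rem}

\begin{rem}
Let $f$ and $\kappa$ be as in the proof of the theorem, and put $f_0:=0$, $f_{n+1}:=\cF f_n$. Each step requires only integration against explicit kernels. By Proposition \ref{kernels},
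\[
\sup_Q\bigl(|u_{f_n}-u|+|D_xu_{f_n}-D_xu|\bigr)\le2M\|f_n-f\|_0\le2Me^{\kappa T}\|f\|_\kappa\,2^{-n}.
\]

The gradient iteration of \cite{Z} also converges at the rate $O(2^{-n})$. There $v_{n+1}$ is the bounded classical solution of
\[
\cL v_{n+1}=H(D_xv_n,v_n,x,t)\quad\text{in }Q,\qquad v_{n+1}=\beta\quad\text{on }\partial_pQ,
\]
where $v_0$ and $D_xv_0$ are bounded, continuous and locally H\"older in $x$. Put $\delta:=M\kappa^{-1/4}<1$. Inductively, the equation
\[
g_{n+1}=H(D_xv_n,v_n,x,t)-\cL\Phi-R*g_{n+1}
\]
has a solution $g_{n+1}\in\cB$ by Proposition \ref{kernels}(ii), and this solution is locally H\"older in $x$ by part (i). Proposition \ref{jump} and the argument of Remark \ref{unique} give $v_{n+1}=u_{g_{n+1}}$. Subtracting the equation $f=\cF f$, we obtain for $n\ge1$
\[
\|g_{n+1}-f\|_\kappa\le\frac{2K\delta}{1-\delta}\|g_n-f\|_\kappa\le\tfrac12\|g_n-f\|_\kappa .
\]
As before, $\sup_Q(|v_n-u|+|D_xv_n-D_xu|)=O(2^{-n})$.
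\end{rem}

From now on time has its original direction. For the control problem of Section 2 we recover the following result of \cite{Z}, again without A4).

\begin{prop}
Assume A1) and A2). Let $b,h,l:\rr\times[0,T]\times A\to\rr$ be bounded, continuous, and Lipschitz in $(x,t)$ uniformly in $\alpha$. Then \eqref{problem} with $H=H_{\max}$ has a unique bounded classical solution $u$, and $D_xu$ is bounded.
\end{prop}

\begin{proof}
For each $\alpha$, the expression maximized in \eqref{Hmax} satisfies A3) with constants independent of $\alpha$. These bounds pass to the maximum, so Theorem \ref{main} and Remark \ref{unique} apply.
\end{proof}

\section{Lipschitz continuity of the expected hitting time}

In \cite{Z}, condition A4) is verified for certain coefficients of the form $\sigma(x)$ or $\sigma(x)\gamma(t)$. Since our proof does not use A4), the theorem yields it for every coefficient satisfying A1).

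\begin{prop}
Condition A1) implies condition A4).
\end{prop}

\begin{proof}
Let $u$ be the solution given by Theorem \ref{main} for $H\equiv1$ and $\beta\equiv0$. Fix $x>0$ and $t<T$, and let $X$ be the diffusion in A4). For large $n$ put
\[
\tau_n:=\inf\{s\ge t:X_s\le1/n\}\wedge(T-1/n).
\]
Since $\sigma D_xu$ is bounded, It\^o's formula gives
\[
u(x,t)=\ee\,u(X_{\tau_n},\tau_n)+\ee\,\tau_n-t .
\]
By continuity of the paths, $\tau_n\uparrow\tau(x,t)\wedge T$ and $u(X_{\tau_n},\tau_n)\to0$. Bounded convergence yields
\[
u(x,t)=\ee(\tau(x,t)\wedge T)-t .
\]
This identity also holds for $x=0$ or $t=T$, where both sides vanish. Hence A4) holds with $L=\sup|D_xu|$.
\end{proof}

\end{document}
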